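# Online Learning for Resource Allocation: Near-Optimal $h$-CFit for Every Penalty and Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tampubolon and Boche measure the constraint violation of an online learner by $h\text{-CFit}=\sum_t h(g_t(X_t))$. Under noisy first-order feedback, they state the bound $\mathcal O(T^{3/4})$ at dynamic regret $\mathcal O((1+\mathbb V_T)\sqrt T)$. We determine the best possible $h$-CFit for every convex penalty $h$, every convex decision set and every norm, up to logarithmic factors and a constant rescaling of the argument of $h$. One deterministic learner, which is not told $h$, attains all these bounds at once, for every realization of the noise. It also retains the regret rates available without constraints. The matching lower bound applies to every learner with nontrivial dynamic regret, even when a common feasible point is known. On the $d$-dimensional simplex with $h=[\cdot]_+^p$, the rate $T^{3/4}$ becomes $\tilde\Theta(\sqrt T\min\{d,\sqrt T\}^{[1-p/2]_+})$. The general learner comes from a minimax argument and is not claimed to be efficient.

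## I. Introduction

In online resource allocation, a learner commits to an action $X_t$ before it sees the cost $f_t$ and the constraint $g_t\le0$ of slot $t$. The harm done by a violation depends on the application. Emissions add up linearly, heat grows quadratically, and a service agreement may only count outages. Tampubolon and Boche [1] therefore proposed the measure $\sum_t h(g_t(X_t))$, with a penalty $h$ of the user's choice. They also allowed non-Euclidean geometry and noisy gradients.

The exponent in their bound $\mathcal O(T^{3/4})$ depends neither on $h$ nor on the geometry. We ask what the true dependence is, and whether different penalties require different learners.

**Our Contribution.** Let $P$ be the largest variation of the benchmarks with which the learner wants to compete. The decision set, the norm and $P$ determine a sequence of margins $\gamma_1\ge\gamma_2\ge\cdots$ (Definition 1). The optimal violation is governed by

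$$H_P(h):=\max_{n\le T}\ n\,h(\gamma_n).$$

1. *Upper bound.* One learner has $h$-CFit at most $\mathcal O(\log^3T)\,H_P(h(3\,\cdot))$ for all convex $h$ simultaneously, whatever the noise (Theorem 6). With the regularizers of [1], its expected regret is $\mathcal O(\sqrt{T(1+V)})$ against every feasible benchmark of variation $V\le P$ (Corollary 5).
2. *Lower bound.* Every learner whose regret is at most a small constant times $T$ suffers $\Omega(H_P(h(\cdot/64))/\log T)$. This holds in every norm, even with a fixed known cost and a known common feasible point (Theorem 7).
3. *Other measures.* When common feasibility is not assumed, the same learner is near-optimal for every monotone subadditive measure of violation, including outage counts (Corollary 8).
4. *Rates.* We compute the margins of the simplex and of all $\ell_q$ balls (Proposition 9). In the setting of [1], $T^{3/4}$ improves to $\tilde{\mathcal O}(\sqrt T)$ on every fixed decision set.

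**Relation to Prior Works.** Long-term constraints were added to the model of [2] in [3], and squared clipped violations were studied in [4]. For adversarial constraints and static regret $\mathcal O(\sqrt T)$, Sinha and Vaze [5] obtained clipped violation $\mathcal O(\sqrt T\log T)$. Geometric refinements appear in [6]–[8], including $\mathcal O(T^{1/3})$ in the plane [6]. Table I lists the closest results on dynamic regret. Apart from [1], they concern $h=[\cdot]_+$ and exact gradients.

*Table I: Rates on the Euclidean ball for $h=[\cdot]_+^p$, without logarithms. CF denotes a common feasible point.*

| Reference | Setting | Regret | $h$-CFit |
|---|---|---|---|
| [1] | noise, CF | $(1+\mathbb V_T)\sqrt T$ | $T^{3/4}$ |
| [9], [10] | $p=1$, CF | $(1+V)\sqrt T$ | $T^{3/4}$ |
| [9] | $p=1$, projections onto $\{g_t\le0\}$ | $\sqrt{T(1+V)}$ | $\sqrt{T(1+\mathbb V_T)}$ |
| [10], [11] | $p=1$, budget $P$ | $\sqrt{T(1+P)}$ | $\sqrt{T(1+P)}$ |
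| This paper | noise, all $p\ge1$, budget $2\le P\le T$ | $\sqrt{T(1+V)}$ for $V\le P$ | $P\min\{d,T/P\}^{[1-p/2]_+}$, tight |

For $p=1$ and $d\ge T/P$, our lower bound shows that the earlier rate is already optimal up to logarithms.

Several of our tools are borrowed:

- Minimax duality and Bayesian analysis of online problems go back to [13], [14]; see also [15].
- The margins invert the sequential fat-shattering dimension of [17].
- Lemma 2 combines Littlestone's rank argument [16] with tangent sequences, as in [17], [18]. Related bounds for realizable proper learning, where there is no second objective, are in [19], [20].
- Paying for a steep function of the violation out of negative regret is the idea of [5].
- Aggregation over step sizes is from [12], and the moment argument in Theorem 3 is Garsia's [22].
- Covers by small balls are used to bound static shattering dimensions in [21].

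**Basic Notions and Notations.** We work in $(\mathbb R^d,\|\cdot\|)$ with dual norm $\|\cdot\|_*$. The horizon is $T\ge2$, and $\lambda:=\log_2(2T+1)$. The variation of a finite sequence $u$ is $V(u):=\sum_i\|u_{i+1}-u_i\|$. A *cut* is an affine function $z=\langle a,\cdot\rangle-b$ with $\|a\|_*\le1$. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\log(dT)$.

## II. Problem Formulation

### A. Online Learning with Noisy First-Order Feedback

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. The costs $f_t$ and constraints $g_t^1,\dots,g_t^R$ are fixed in advance and unknown to the learner. Put $g_t:=\max_r g_t^r$.

**Assumption 1.** All these functions are convex on $\mathcal X$. They have measurable subgradient selections with $\|\nabla f_t\|_*\le G$ and $\|\nabla g_t^r\|_*\le1$, where $G>0$. Each set $\{x\in\mathcal X:g_t(x)\le0\}$ is nonempty.

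The bound $1$ is a normalization. After playing $X_t$, the learner observes $g_t(X_t)$, a subgradient $\nabla g_t(X_t)$ of a maximal constraint, and

$$\hat v_t=\nabla f_t(X_t)+\xi_{t+1},\qquad \mathbb E[\xi_{t+1}\mid\mathcal F_t]=0 .$$

The noise is integrable, and $\mathcal F_t$ contains the feedback received before slot $t$. The learner thus knows the cut

$$\bar z_t(x):=g_t(X_t)+\langle\nabla g_t(X_t),x-X_t\rangle\le g_t(x).$$

### B. Performance Measures and Our Goal

A sequence $u\in\mathcal X^T$ is *feasible* if $g_t(u_t)\le0$ for all $t$. The regret against a deterministic feasible sequence is

$$\mathrm{Reg}(u):=\sum_{t=1}^T\big(f_t(X_t)-f_t(u_t)\big).$$

The benchmark of [1] is any selection $x_t^*\in\arg\min\{f_t(x):x\in\mathcal X,\ g_t(x)\le0\}$, and $\mathbb V_T:=V(x^*)$.

A *penalty* is a nondecreasing function $h:\mathbb R\to[0,\infty)$ with $h(0)=0$. Write

$$e_t:=[g_t(X_t)]_+\in[0,D],\qquad h\text{-CFit}:=\sum_{t=1}^T h(e_t).$$

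This dominates the measure $\sum_t h(g_t^r(X_t))$ of each single constraint. If $h$ takes negative values and $h(0)\le0$, our upper bounds apply through $[h]_+$.

**Definition 1 (Margins).** A *tree* of depth $n$ assigns a cut $z_i$ to each sign string $(\varepsilon_1,\dots,\varepsilon_{i-1})$, $i\le n$. A sequence $u\in\mathcal X^n$ *realizes* the branch $\varepsilon\in\{\pm1\}^n$ with margin $\gamma$ if $\varepsilon_i z_i(u_i)\ge\gamma$ for all $i$. We let $\gamma_n=\gamma_n(P)$ be the largest $\gamma\ge0$ such that, in some tree of depth $n$, every branch is realized with margin $\gamma$ by a sequence of variation at most $P$.

Each cut of such a tree vanishes somewhere on $\mathcal X$, so the maximum exists by compactness. The margins are nonincreasing and $\gamma_1=D/2$.

**Lemma 1.** If $P\ge D$ and $j\le n$, then $j\gamma_j\le4n\gamma_n$.

*Proof.* Let $m=\lceil n/j\rceil\le2n/j$. Shrink an optimal tree of depth $j$ and its realizing sequences by the factor $1/(2m)$ about a point of $\mathcal X$, keeping the slopes of the cuts. Concatenate $m$ copies. The variation is at most $m(P+D)/(2m)\le P$, and the margin is $\gamma_j/(2m)$. ∎

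**Definition 2 (Attainable regret bound).** Let $\rho:\mathcal X^T\times[0,\infty)^T\to[0,\infty]$ be measurable and nondecreasing in its last $T$ arguments. We call $\rho$ *attainable* if some rule $\bar x_t=\bar x_t(w_1,\dots,w_{t-1})\in\mathcal X$ satisfies

$$\sum_t\langle w_t,\bar x_t-u_t\rangle\le\rho\big(u;(\|w_t\|_*)_t\big)\qquad\text{for all }w\in(\mathbb R^d)^T,\ u\in\mathcal X^T .$$

Thus $\rho$ is any guarantee for online linear optimization without the constraints $g_t$. Our goal is to retain it while achieving $H_P(h)$ for all $h$.

## III. Algorithm Design

Fix $P\ge0$ and an attainable $\rho$.

### A. Energy Function

Put $k:=\lceil2\log_2T\rceil\le2\lambda$ and $s_j:=jD/T$ for $0\le j<T$. Define

$$W(s):=\lambda\sum_{n=1}^T[2\gamma_n-s]_+\ \ge\ D-s .$$

For actions $x_t$ and cuts $z_t$, let

$$A_{j,t}(x):=\sum_{\tau\le t}\frac{[z_\tau(x_\tau)-s_j]_+}{W(s_j)},\qquad \mathcal E_t(x):=\sum_{j=0}^{T-1}\Big(\frac{A_{j,t}(x)}{4k}\Big)^k .$$

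The energy $\mathcal E_t$ monitors all violation thresholds together, and it is convex in the actions.

### B. Main and Backup Strategy

A *scenario* consists of vectors $\ell_1,\dots,\ell_T\in\mathbb Q^d$, cuts $z_1,\dots,z_T$ with rational coefficients, and a sequence $u\in\mathcal X^T$ with $V(u)\le P$ and $z_t(u_t)\le0$ for all $t$. A *strategy* maps each rational history $(\ell_\tau,z_\tau)_{\tau<t}$ to a point of $\mathcal X$.

Theorem 3 provides strategies $x,y,x'$ such that, in every scenario,

$$\sum_t\big(\langle\ell_t,y_t-u_t\rangle+G\|x_t-y_t\|\big)+GDT\,\mathcal E_T(x)\le\rho\big(u;(\|\ell_t\|_*+G)_t\big)+GD, \tag{1}$$

$$\mathcal E_T(x')\le1. \tag{2}$$

The strategy $y$ is never played. It lets the analysis use the bound $G$ on the true gradients although the observed gradients are unbounded.

**Algorithm 1 (Two-Stage Minimax Method).** For $t=1,\dots,T$:

1. Play $X_t=x_t$ if $\mathcal E_{t-1}(x)<1$. Otherwise play $X_t=x'_t$.
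2. Choose $\ell_t\in\mathbb Q^d$ with $\|\ell_t\|_*\le\|\hat v_t\|_*$ and $\|\ell_t-\hat v_t\|_*\le G/T$.
3. Choose a rational cut $z_t$ with $\bar z_t-D/T\le z_t\le\bar z_t$ on $\mathcal X$.
4. Append $(\ell_t,z_t)$ to the history of all strategies.

In steps 2 and 3 we take the first valid choice in a fixed enumeration. The rounding serves only to make the actions measurable. Since $\mathcal E_t(x)$ is nondecreasing, the algorithm switches at most once. Let $\tau^*$ be the last slot in which it plays $x$.

## IV. Performance Analysis

### A. Lyapunov Analysis

A *prior* is a finitely supported distribution on scenarios. Given a prior, let $\mathcal H_t$ be generated by $(\ell_\tau,z_\tau)_{\tau\le t}$, and put $m_t:=\mathbb E[u_t\mid\mathcal H_{t-1}]$. The posterior mean $m_t$ does not depend on a threshold, but it performs well at every threshold.

**Lemma 2.** For every prior and every $s\ge0$,

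$$\mathbb E\sum_t[z_t(m_t)-s]_+\le W(s).$$

The proof is in Appendix A.

**Theorem 3.** There are strategies satisfying (1) and (2) in every scenario.

*Proof.* Scenarios with infinite right-hand side can be ignored in (1). We first fix a prior and show that both inequalities hold in expectation with $x_t=x'_t=m_t$.

*Energy.* Fix $j$ and write $A_t=A_{j,t}(m)$. This process is adapted. Its increments are at most $1$, because $z_t\le D$ on $\mathcal X$.

Conditioning on an atom of $\mathcal H_t$ gives another prior, with the same posterior means after slot $t$. Lemma 2 applied to that prior yields

$$\mathbb E[A_T-A_{t-1}\mid\mathcal H_t]\le2 .$$

For an integer $i\ge2$,

$$A_T^i\le i\sum_tA_t^{i-1}(A_t-A_{t-1})=i\sum_t(A_t^{i-1}-A_{t-1}^{i-1})(A_T-A_{t-1}).$$

Hence $\mathbb EA_T^i\le2i\,\mathbb EA_T^{i-1}$, and so $\mathbb EA_T^k\le(2k)^k$. It follows that

$$\mathbb E\,\mathcal E_T(m)\le T2^{-k}\le1/T. \tag{3}$$

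*Cost.* Let $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal H_{t-1}]$. On each atom of $\mathcal H_{t-1}$, choose a saddle point $(y_t,c_t)$ of

$$\min_{y\in\mathcal X}\ \max_{\|c\|_*\le G}\ \langle\bar\ell_t,y\rangle+\langle c,m_t-y\rangle .$$

Run the rule of Definition 2 on $w_t=\ell_t-c_t$. Its iterate $\bar x_t$ is $\mathcal H_{t-1}$-measurable. The saddle inequality gives

$$\langle\bar\ell_t,y_t\rangle+G\|m_t-y_t\|\le\langle\bar\ell_t-c_t,\bar x_t\rangle+\langle c_t,m_t\rangle .$$

Since $\mathbb E\langle c_t,m_t\rangle=\mathbb E\langle c_t,u_t\rangle$, we obtain

$$\mathbb E\sum_t\big(\langle\ell_t,y_t-u_t\rangle+G\|m_t-y_t\|\big)\le\mathbb E\sum_t\langle w_t,\bar x_t-u_t\rangle\le\mathbb E\rho\big(u;(\|\ell_t\|_*+G)_t\big).$$

Together with (3), this proves (1) and (2) in expectation.

*From priors to all scenarios.* The pairs $(x,y)$ form a countable product of copies of $\mathcal X$, which is compact and convex. In a fixed scenario, the left side of (1) is a continuous convex function of finitely many coordinates.

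By the finite-dimensional minimax theorem, the bound for all priors implies that (1) can be satisfied on any finite set of scenarios. By the finite intersection property, it can be satisfied on all scenarios. The same argument applies to (2). ∎

### B. Dynamic Regret Bound

**Theorem 4.** For every feasible $u$ with $V(u)\le P$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}(u)\le\mathbb E\rho\big(u;(\|\hat v_t\|_*+G)_t\big)+2GD .$$

*Proof.* For $t\le\tau^*$, convexity gives

$$\begin{aligned}f_t(X_t)-f_t(u_t)&\le\langle\nabla f_t(X_t),y_t-u_t\rangle+G\|x_t-y_t\|\\&\le\langle\ell_t,y_t-u_t\rangle+G\|x_t-y_t\|+\tfrac{GD}T-\langle\xi_{t+1},y_t-u_t\rangle .\end{aligned}$$

The later slots contribute at most $GDT\,\mathcal E_{\tau^*}(x)$, because $\mathcal E_{\tau^*}(x)\ge1$ if there are any.

Replace $(\ell_t,z_t)$ by $(0,0)$ for $t>\tau^*$. Together with $u$, this is a scenario. By (1) and the monotonicity of $\rho$,

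$$\mathrm{Reg}(u)\le\rho\big(u;(\|\hat v_t\|_*+G)_t\big)+2GD-\sum_t\mathbf 1_{\{t\le\tau^*\}}\langle\xi_{t+1},y_t-u_t\rangle .$$

Both $y_t$ and $\{t\le\tau^*\}$ are $\mathcal F_t$-measurable, so the last sum has mean zero. ∎

Without noise, all the norm arguments of $\rho$ are at most $2G$. Any worst-case bound for unconstrained linear costs is then retained up to a factor $2$ and the term $2GD$.

For noisy feedback, take a regularizer as in [1]. Let $\psi$ be differentiable on $\mathcal X$, with bounded gradient, and scaled to be $1$-strongly convex. Put

$$\Gamma(V):=\max_{\mathcal X}\psi-\min_{\mathcal X}\psi+2V\sup_{\mathcal X}\|\nabla\psi\|_* .$$

**Corollary 5.** Suppose that $\mathbb E\|\xi_t\|_*^2\le\sigma^2$. For a suitable $\rho$, every feasible $u$ with $V(u)\le P$ satisfies

$$\mathbb E\,\mathrm{Reg}(u)\le6(2G+\sigma)\sqrt{T\,\Gamma(V(u))}+2GD .$$

The proof is in Appendix C. The order $\sqrt{T(1+V)}$ is optimal even without constraints [12].

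### C. Constraint Violation Analysis

**Theorem 6.** Suppose that some feasible sequence has variation at most $P$. Then the following statements hold for Algorithm 1, for every realization of the noise.

(a) For every convex penalty $h$,

$$h\text{-CFit}\le40\lambda^2\sum_{n=1}^Th(3\gamma_n)\le40\lambda^3H_P\big(h(3\,\cdot)\big).$$

(b) If $P\ge D$, then $\#\{t:e_t>6\gamma_n\}\le160\lambda^3n$ for every $n\le T$.

A common feasible point, as assumed in [1], satisfies the hypothesis for every $P$.

*Proof.* The switching rule gives $A_{j,\tau^*-1}(x)<4k$, and hence $A_{j,\tau^*}(x)\le4k+1$. By (2), $A_{j,T}(x')\le4k$. Therefore

$$\sum_t[z_t(X_t)-s_j]_+\le18\lambda W(s_j).$$

For $0\le s<D$, choose $j$ with $s_j\le s<s_j+D/T$. Since $g_t(X_t)\le z_t(X_t)+D/T$,

$$\sum_t[e_t-s]_+\le D+18\lambda^2\Big(D+\sum_n[2\gamma_n-s]_+\Big).$$

Replacing $2\gamma_n$ by $3\gamma_n$ increases the last sum by at least $\gamma_1=D/2$. Thus

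$$\sum_t[e_t-s]_+\le40\lambda^2\sum_n[3\gamma_n-s]_+ . \tag{4}$$

For $s\ge D$ the left side vanishes, so (4) holds for all $s\ge0$.

Every convex penalty has the form $h(e)=\int_{[0,\infty)}[e-s]_+\,\mu(\mathrm ds)$ with a nonnegative measure $\mu$. Integrating (4) proves the first inequality in (a). The second follows from $\sum_{n\le T}1/n\le\lambda$.

For (b), take $s=3\gamma_n$, which is positive by Lemma 1. Then (4) and Lemma 1 give

$$3\gamma_n\,\#\{t:e_t>6\gamma_n\}\le120\lambda^2\sum_{j<n}\gamma_j\le480\lambda^3n\gamma_n .\qquad∎$$

### D. Lower Bounds

A learner that knows a common feasible point can avoid all violations by playing it. We show that this advantage disappears once the learner has nontrivial dynamic regret.

Translate $\mathcal X$ so that $0,x^\circ\in\mathcal X$ and $\|x^\circ\|=D$. Choose $a_0$ with $\|a_0\|_*=1$ and $\langle a_0,x^\circ\rangle=D$. Then $\theta(x):=\langle a_0,x\rangle/D$ lies in $[0,1]$ on $\mathcal X$.

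Call an instance *simple* if it has the following properties:

- It is noiseless, with the fixed cost $f(x)=GD[\frac12-\theta(x)]_+$.
- Each slot has one linear constraint, so $g_t(0)=0$.
- Some selection of constrained minimizers has $\mathbb V_T\le P$.

**Theorem 7.** Let $P\ge D$. Consider any learner, possibly randomized and with full knowledge of the past functions, such that $\mathbb E\,\mathrm{Reg}(x^*)\le GDT/16$ on all simple instances. For every convex penalty $h$, some simple instance forces

$$\mathbb E[h\text{-CFit}]\ge\frac{H_P\big(h(\cdot/64)\big)}{96\lambda}.$$

*Proof.* Let $n$ attain the maximum on the right, and put $\gamma=\gamma_n>0$. It suffices to prove the bound for a random simple instance.

*Step 1: random query slots.* Given an integer $1\le m\le T$, declare each slot a *query* independently with probability $m/(8T)$, until $m$ queries have occurred. In all other slots set $g_t=0$. Suppose that the constraints in the query slots always make the instance simple.

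The optimal cost is $0$ outside the queries and at most $GD/2$ in them. The expected number of queries is at most $T/8$. Hence $\mathbb E\sum_tf(X_t)\le GDT/8$, and the expected number of slots with $\theta(X_t)<1/4$ is at most $T/2$.

By Markov's inequality, the queries run out with probability at most $1/8$. The coin of slot $t$ is independent of $X_t$ and of the past. Therefore

$$\mathbb E\,\#\{\text{queries }t:\theta(X_t)\ge\tfrac14\}\ge\frac m{8T}\cdot\frac{3T}8\ge\frac m{24}. \tag{5}$$

*Step 2: the case $n\le16\lambda P/\gamma$.* Take $m=\min\{T,\lfloor P/D\rfloor\}$, and use $g_t=D\theta$ in the queries. Select the minimizer $0$ in the queries and $x^\circ/2$ elsewhere. The variation is at most $mD\le P$.

By (5), the expected $h$-CFit is at least $m\,h(D/4)/24$. This suffices, since convexity gives

$$n\,h(\gamma/64)\le\frac{n\gamma}{16D}\,h(D/4)\le2\lambda m\,h(D/4).$$

*Step 3: fixing one coordinate when $n>16\lambda P/\gamma$.* Take an optimal tree of depth $n$, and fix a realizing sequence $u$ for each branch.

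Track $\langle a_0,u_i\rangle$ by numbers $\zeta_i\in[0,D]$ as follows. Start at $0$. At level $i$, move toward $\langle a_0,u_i\rangle$ in steps of $\gamma/4$ until the distance is below $\gamma/4$.

There are at most $4(D+P)/\gamma\le8P/\gamma$ steps, each specified by a level and a direction. So at most $(2n+1)^{8P/\gamma}\le2^{n/2}$ sequences $\zeta$ occur, and one of them serves at least $2^{n/2}$ branches.

By the counting bound in Appendix B (Lemma 12), these branches contain a complete subtree of depth $m=\lceil n/(2\lambda)\rceil$. Each node of the subtree carries a cut and a number $\zeta$. Each of its branches has a sequence $u$ with

$$V(u)\le P,\qquad\varepsilon_iz_i(u_i)\ge\gamma,\qquad|\langle a_0,u_i\rangle-\zeta_i|\le\gamma/4 .$$

*Step 4: cuts through the origin.* Consider a node with data $z=\langle a,\cdot\rangle-b$ and $\zeta$. Since $z$ vanishes somewhere on $\mathcal X$, we have $|b|\le D$. Define

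$$\kappa:=\frac{\langle a,x^\circ\rangle+b}{D+\zeta}\in[-2,2],\qquad\tilde z(x):=\langle a-\kappa a_0,x\rangle .$$

For $\tilde u_i:=(x^\circ+u_i)/2$,

$$2\tilde z_i(\tilde u_i)=z_i(u_i)-\kappa_i\big(\langle a_0,u_i\rangle-\zeta_i\big),$$

and hence $\varepsilon_i\tilde z_i(\tilde u_i)\ge\gamma/4$.

Draw the branch uniformly at random. In the $i$-th query use

$$g_t(x)=\tfrac14\big(\tfrac\gamma4\theta(x)-\varepsilon_i\tilde z_i(x)\big).$$

This function is linear and $1$-Lipschitz, and $g_t(\tilde u_i)\le0$. Also $f(\tilde u_i)=0$, because $\theta(\tilde u_i)\ge1/2$. Holding $\tilde u$ constant between queries therefore gives minimizers of variation at most $P/2$, so the instance is simple.

The sign $\varepsilon_i$ is independent of $X_t$ and of the past. Given $\theta(X_t)\ge1/4$, we thus have $g_t(X_t)\ge\gamma/64$ with probability at least $1/2$. By (5), the expected $h$-CFit is at least

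$$\frac m{48}\,h(\gamma/64)\ge\frac n{96\lambda}\,h(\gamma/64).\qquad∎$$

Without common feasibility, neither convexity nor additivity of the measure is needed. Let $\Psi:[0,\infty)^T\to[0,\infty)$ be nondecreasing, with $\Psi(e+e')\le\Psi(e)+\Psi(e')$ whenever $e$ and $e'$ have disjoint supports. Examples are $\sum_th_t(e_t)$ for arbitrary penalties $h_t$, and the largest total violation in a window of given length. Put

$$H_P(\Psi):=\max_{\emptyset\ne I\subset[T]}\Psi(\gamma_{|I|}\mathbf 1_I).$$

**Corollary 8.** Let $P\ge D$, and consider the instances that admit a feasible sequence of variation at most $P$. On all of them, Algorithm 1 satisfies $\Psi(e/6)\le321\lambda^4H_P(\Psi)$ for every such $\Psi$. Conversely, for every learner and every $\Psi$, one of them forces $\mathbb E\Psi(e)\ge H_P(\Psi)/2$.

*Proof.* Assign to slot $t$ the largest power of two $n\le T$ with $e_t\le6\gamma_n$. There are at most $\lambda$ classes. Class $n$ has at most $320\lambda^3n$ slots, by Theorem 6(b) if $2n\le T$ and trivially otherwise. Split it into at most $321\lambda^3$ sets of size at most $n$, and apply subadditivity.

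For the converse, place an optimal tree of depth $|I|$ on the slots of a maximizing set $I$. Use the constraints $\gamma_{|I|}-\varepsilon_iz_i$ with random signs there, and $g_t=0$ elsewhere. The slots where $\varepsilon_i\ne\operatorname{sign}z_i(X_t)$, with $\operatorname{sign}0:=1$, form a uniformly random subset of $I$. On this subset $e_t\ge\gamma_{|I|}$. Its complement in $I$ has the same distribution, so subadditivity gives the claim. ∎

## V. Discussion of the Parameters and Rates

**a) Geometry.** The following estimates are proved in Appendix B.

**Proposition 9.** Let $n\le T$.

(a) For every $\mathcal X$, every norm and $P\ge D$, we have $\gamma_n\le32\lambda Pd/n$.

(b) Let $d\ge2$ and $2\le P\le T$. Let $\mathcal X$ be the unit ball of $\ell_q^d$ with $1\le q\le\infty$, or the simplex $\{x\ge0:\sum_ix_i\le1\}$ with $q=1$. With $\alpha=\min\{1/2,1/q\}$,

$$\gamma_n=\tilde\Theta\big(\min\{1,\ (P/n)^\alpha,\ Pd^{1-\alpha}/n\}\big).$$

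We now maximize $n\gamma_n^p$ and apply Theorems 6 and 7. For each fixed $p\ge1$, the optimal $[\cdot]_+^p$-CFit on these sets is

$$\tilde\Theta\Big(P\min\{d,T/P\}^{[1-\alpha p]_+}\Big). \tag{6}$$

The two economic dispatch sets of [1] therefore behave differently. On the simplex, the polynomial dependence on $d$ disappears for $p\ge2$. On the box with the maximum norm, the rate is $\min\{Pd,T\}$ for every $p$.

**b) Unknown variation.** In [1], $\mathbb V_T$ is unknown and a common feasible point exists. For this setting choose $P=D\sqrt T$.

If $\mathbb V_T\le P$, Corollary 5 improves the regret from $(1+\mathbb V_T)\sqrt T$ to $\sqrt{T(1+\mathbb V_T)}$. Otherwise the regret is at most $GDT\le G\mathbb V_T\sqrt T$. Theorem 6 applies in both cases. By convexity, $h(3\gamma_n)\le(2\gamma_n/D)\,h(3D/2)$, so Proposition 9(a) gives, in every norm,

$$h\text{-CFit}=\mathcal O\big(\lambda^4d\sqrt T\big)\,h(3D/2).$$

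**Corollary 10.** Consider the simplex or the Euclidean ball, with $d\ge2$ at most polynomial in $T$, and fix $G$, $\sigma$ and $p\ge1$. Assume common feasibility. The smallest worst-case expected $[\cdot]_+^p$-CFit compatible with expected regret $\tilde{\mathcal O}((1+\mathbb V_T)\sqrt T)$ is

$$\tilde\Theta\Big(\sqrt T\min\{d,\sqrt T\}^{[1-p/2]_+}\Big).$$

One learner attains this rate for all $p$.

*Proof.* On the ball use $\psi=\frac12\|x\|_2^2$. On the simplex use $\psi=2\sum_i(x_i+\frac1d)\ln(x_i+\frac1d)$. Both are $1$-strongly convex and have $\Gamma(V)=\tilde{\mathcal O}(1+V)$. The upper bound is (6) with $P=2\sqrt T$. Conversely, the stated regret guarantee implies the hypothesis of Theorem 7 for some $P=\tilde\Omega(\sqrt T)$. ∎

**c) Rescaling of $h$.** Theorem 6 is false without some rescaling. Take $\mathcal X=[-1,1]$ and $h(e)=[e-1]_+$, so that $H_P(h)=0$. With $f_t(x)=-x$ and $g_t=0$, a learner with sublinear regret has a slot where $\mathbb EX_t=1-o(1)$. Using the constraint $x+1$ in that slot forces an expected penalty of $1-o(1)$. We do not determine the best rescaling or the best power of $\lambda$.

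**d) Computation.** We know no efficient implementation of Algorithm 1 in general. In part of the range of Corollary 10, a mirror step restricted to the current cut is enough. This is a variant of Polyak's feasibility step [23]. Let $B$ be the Bregman divergence of $\psi$.

**Proposition 11.** Let $\mathbb E\|\xi_t\|_*^2\le\sigma^2$ and $\eta>0$. Start at $X_1=\arg\min\psi$ and set

$$X_{t+1}=\arg\min\{\eta\langle\hat v_t,x\rangle+B(x,X_t):x\in\mathcal X,\ \bar z_t(x)\le0\}.$$

Then every feasible $u$ satisfies

$$\eta\,\mathbb E\,\mathrm{Reg}(u)+\tfrac14\,\mathbb E\sum_te_t^2\le\Gamma(V(u))+\eta^2(G+\sigma)^2T .$$

*Proof.* Since $\bar z_t(X_{t+1})\le0$, we have $e_t\le\|X_{t+1}-X_t\|$. Apply inequality (9) of Appendix C and take expectations. ∎

Take $\eta=T^{-1/2}$. The regret is then $\mathcal O((1+\mathbb V_T)\sqrt T)$. Using a common feasible point and $\mathrm{Reg}\ge-GDT$ gives $\mathbb E\sum_te_t^2=\mathcal O(\sqrt T)$. By Hölder's inequality and $e_t\le D$, this attains the rate of Corollary 10 whenever $p\ge2$ or $d\ge\sqrt T$.

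## Appendix

### A. Proof of Lemma 2

*Tangent cuts.* Given the scenario, draw $z'_1,\dots,z'_T$ independently, where $z'_t$ has the conditional law of $z_t$ given $\mathcal H_{t-1}$. Let $\mathcal G_t$ be generated by $\mathcal H_t$ and $z'_1,\dots,z'_t$.

Given $\mathcal H_{t-1}$, the cuts $z'_1,\dots,z'_t$ are independent of each other and of the scenario. So $z_t$ and $z'_t$ have the same law given $\mathcal G_{t-1}$. Jensen's inequality also gives

$$\mathbb E\sum_t[z_t(m_t)-s]_+\le\mathbb E\sum_t[z'_t(u_t)-s]_+=\int_s^\infty\mathbb EN_\delta\,\mathrm d\delta,$$

where $N_\delta:=\#\{t:z'_t(u_t)\ge\delta\}$.

Put $L(\delta):=\#\{n\le T:2\gamma_n\ge\delta\}$. Then $\lambda\int_s^\infty L(\delta)\,\mathrm d\delta=W(s)$. By Jensen's inequality, it suffices to prove that, for each $\delta>0$,

$$\mathbb E\,2^{N_\delta}\le(2T+1)^{L(\delta)}. \tag{7}$$

*Rank.* For $\mathcal V\subset\mathcal X^T$, let $\mathrm{rk}_t(\mathcal V)$ be the largest depth of a complete binary tree with the following properties:

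- Each node carries a slot $\tau\in\{t,\dots,T\}$ and a cut $z$. The slots increase strictly along branches.
- Each branch has some $u\in\mathcal V$ with $z(u_\tau)\le0$ at its left turns and $z(u_\tau)\ge\delta$ at its right turns.

Set $\mathrm{rk}_t(\emptyset)=-1$. Let $\mathcal U=\{u\in\mathcal X^T:V(u)\le P\}$. Passing to a subsequence does not increase variation, so subtracting $\delta/2$ from the cuts shows that $\mathrm{rk}_1(\mathcal U)\le L(\delta)$.

*Induction.* Let $M_t(\mathcal V)$ be the maximum of

$$2^{\#\{\tau\ge t:\ z'_\tau(u_\tau)\ge\delta\}}$$

over all $u\in\mathcal V$ with $z_\tau(u_\tau)\le0$ for every $\tau\ge t$. An empty maximum is $0$. Put $w(n,L)=(2n+1)^L$ for $L\ge0$, and $w(n,-1)=0$. We claim that

$$\mathrm{rk}_t(\mathcal V)\le L\quad\Longrightarrow\quad\mathbb E[M_t(\mathcal V)\mid\mathcal G_{t-1}]\le w(T-t+1,L).$$

This is clear for $t=T+1$ and for $L=-1$. For the backward step, define

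$$\mathcal V^0(z)=\{u\in\mathcal V:z(u_t)\le0\},\qquad\mathcal V^1(z)=\{u\in\mathcal V:z(u_t)\ge\delta\}.$$

At least one of these sets has $\mathrm{rk}_{t+1}\le L-1$. Otherwise two trees of depth $L$ could be joined under the root $(t,z)$.

Let $\chi(z)=1$ if $\mathrm{rk}_{t+1}(\mathcal V^0(z))\le L-1$, and $\chi(z)=0$ otherwise. We use the bounds

$$M_t(\mathcal V)\le\begin{cases}2M_{t+1}(\mathcal V^0(z_t))&\text{if }\chi(z_t)=1,\\ 2M_{t+1}(\mathcal V)&\text{if }\chi(z_t)=0,\ \chi(z'_t)=1,\\ M_{t+1}(\mathcal V)+2M_{t+1}(\mathcal V^1(z'_t))&\text{if }\chi(z_t)=\chi(z'_t)=0.\end{cases}$$

Put $n=T-t$. The induction hypothesis, applied on each atom of $\mathcal G_t$, gives

$$\mathbb E[M_t(\mathcal V)\mid\mathcal G_t]\le\big(1+\chi(z'_t)-\chi(z_t)\big)w(n,L)+2w(n,L-1).$$

The difference $\chi(z'_t)-\chi(z_t)$ has mean zero given $\mathcal G_{t-1}$. Since $w(n,L)+2w(n,L-1)\le w(n+1,L)$, the claim follows. Finally, $2^{N_\delta}\le M_1(\mathcal U)$, which proves (7). ∎

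### B. Proof of Proposition 9

We use the standard tree version of the Sauer–Shelah lemma; compare [17].

**Lemma 12.** Let $m\ge1$. Any set of more than $(n+1)^{m-1}$ branches of a binary tree of depth $n$ contains $2^m$ branches whose splitting nodes form a complete tree of depth $m$.

*Proof.* Let $\phi(n,m)$ be the largest size of a set without such a subtree. Then $\phi(n,0)=0$, and $\phi(0,m)=1$ for $m\ge1$. Splitting at the root gives $\phi(n,m)\le\phi(n-1,m)+\phi(n-1,m-1)$. Induction yields $\phi(n,m)\le(n+1)^{m-1}$. ∎

*Localization.* For uniform signs and an integer $l\ge1$, put

$$\beta_l:=\sup\ \frac1l\,\mathbb E\max_{j\le l}\Big\|\sum_{i\le j}\varepsilon_ia_i\Big\|_*\le1 .$$

The supremum is over predictable $a_i$ with $\|a_i\|_*\le1$. Suppose that $N$ balls of radius $r$ cover $\mathcal X$. We claim that, for $n\le T$,

$$n>(1+P/r)(\log_2N+l\lambda)\quad\Longrightarrow\quad\gamma_n\le4r\beta_l . \tag{8}$$

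Assume that $\gamma_n>4r\beta_l$, and take an optimal tree. Fix a node, a number of subsequent levels, and a center $c$ of the cover. Consider the sign patterns on these levels that are realized with margin $\gamma_n$ by sequences starting within $r$ of $c$ and having variation at most $r$.

There are at most $(n+1)^{l-1}$ such patterns. Otherwise Lemma 12 gives a subtree of depth $l$, on which summation by parts yields the contradiction

$$l\gamma_n\le\mathbb E\sum_{i\le l}\varepsilon_iz_i(u_i)=\mathbb E\sum_{i\le l}\varepsilon_i\langle a_i,u_i-c\rangle\le4rl\beta_l .$$

Every sequence of variation at most $P$ splits greedily into at most $1+P/r$ consecutive pieces of variation at most $r$. Specifying the length, center and pattern of each piece gives

$$2^n\le\big(N(n+1)^l\big)^{1+P/r}.$$

This proves (8).

*Part (a).* Let $n\ge4d\lambda$. Take $l=d$ and $r=8\lambda Pd/n$. A volume comparison gives a cover with $N\le(1+2D/r)^d\le(n+1)^d$. The right side of the condition in (8) is at most $2d\lambda+n/4<n$. Hence

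$$\gamma_n\le32\lambda Pd\,\beta_d/n .$$

For $n<4d\lambda$, part (a) follows from $\gamma_n\le D/2$.

*Part (b), upper bound.* We use the Burkholder–Davis–Gundy inequality [22]. For a real martingale $M$ starting at zero and $s\ge1$, it states that

$$\mathbb E\max_j|M_j|^s\le(Cs)^s\,\mathbb E\Big(\sum_j(M_j-M_{j-1})^2\Big)^{s/2},$$

with an absolute constant $C$.

Let $q'$ be conjugate to $q$, and put $s=\min\{q',2+\ln d\}$. Then $\|a\|_{q'}\le\|a\|_s\le3\|a\|_{q'}$. Summing over the coordinates $c$,

$$\sum_c\Big(\sum_{i\le l}a_{ic}^2\Big)^{s/2}\le3^s\,l^{\max\{1,s/2\}}.$$

Applying the martingale inequality to each coordinate gives $\beta_l=\mathcal O(l^{-\alpha}\log(2d))$.

If $n>P\lambda$, use (8) with $r=D=2$, $N=1$ and $l=\lceil n/(P\lambda)\rceil-1$. This gives $\gamma_n=\tilde{\mathcal O}((P/n)^\alpha)$. For smaller $n$, the same bound follows from $\gamma_n\le1$.

The bound $\tilde{\mathcal O}(Pd^{1-\alpha}/n)$ follows from the proof of (a) when $n\ge4d\lambda$, and from the preceding bound otherwise.

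*Part (b), lower bound.* Let $j\le d/2$ be a power of two. There is a tree of depth $j$ and margin $j^{-\alpha}$ that is realized by constant sequences:

- For $q\ge2$, use the coordinate functionals and $u=j^{-1/q}\varepsilon$.
- For $q\le2$, let $Q$ be a Hadamard matrix of order $j$. Use the rows of $j^{-1/q'}Q$ and $u=j^{-1/2-1/q}Q^{\mathsf T}\varepsilon$.
- For the simplex, take the construction for $q=1$. Replace $u$ by $([u]_+,[-u]_+)$ and each slope $a$ by $(a,-a)$.

Concatenating $\lceil P/2\rceil$ copies costs variation at most $P$. So $\gamma_n\ge j^{-\alpha}$ for $n\le jP/2$. Choosing the smallest admissible $j$ proves the bound up to $n$ of order $Pd$. Lemma 1 extends it to larger $n$. ∎

### C. Mirror Steps and Proof of Corollary 5

Let $C_t\subset\mathcal X$ be nonempty, closed and convex. Set $\bar x_1=\arg\min\psi$ and

$$\bar x_{t+1}=\arg\min_{x\in C_t}\{\eta\langle w_t,x\rangle+B(x,\bar x_t)\}.$$

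For $u_t\in C_t$, the optimality condition and strong convexity give

$$\eta\langle w_t,\bar x_{t+1}-u_t\rangle\le B(u_t,\bar x_t)-B(u_t,\bar x_{t+1})-\tfrac12\|\bar x_{t+1}-\bar x_t\|^2 .$$

We have $B(u_1,\bar x_1)\le\Gamma(0)$, and $B(\cdot,x)$ is $2\sup\|\nabla\psi\|_*$-Lipschitz. Young's inequality and summation therefore yield

$$\sum_t\Big(\eta\langle w_t,\bar x_t-u_t\rangle+\tfrac14\|\bar x_{t+1}-\bar x_t\|^2\Big)\le\Gamma(V(u))+\eta^2\sum_t\|w_t\|_*^2 . \tag{9}$$

Put $S=2G+\sigma$. Following [12], run copies with $C_t=\mathcal X$ and step sizes

$$\eta_i=\frac{2^i\sqrt{\Gamma(0)}}{S\sqrt T},\qquad i\ge0,\quad4^i\le\frac{\Gamma(DT)}{\Gamma(0)} .$$

Average them by exponential weights, with prior proportional to $2^{-i-1}$ and rate $\nu=1/(DS\sqrt T)$. In slot $t$, their linear costs differ by at most $D\|w_t\|_*$. By Hoeffding's lemma and (9), the bound

$$\rho(u;c)=\frac{\Gamma(V(u))}{\eta_i}+\frac{(i+1)\ln2}\nu+\Big(\eta_i+\frac{\nu D^2}8\Big)\sum_tc_t^2$$

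is attainable, where $i$ is determined by $4^i\le\Gamma(V(u))/\Gamma(0)<4^{i+1}$.

We have $\mathbb E(\|\hat v_t\|_*+G)^2\le S^2$, and strong convexity gives $D^2\le8\Gamma(0)$. Hence

$$\mathbb E\rho\le3S\sqrt{T\,\Gamma(V(u))}+2^iDS\sqrt T\le6S\sqrt{T\,\Gamma(V(u))}.$$

Theorem 4 completes the proof. ∎
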